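# Entropy trade-offs for the quantum-limited bosonic amplifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric amplifier has two outputs, the signal and the idler. Its trade-off regions depend on the entropies of these outputs and of the input. For an amplifier with vacuum in its auxiliary port, we determine exactly which triples of these entropies per mode can be approached by finite-energy inputs on any number of modes. The key is a sharp inequality: thermal states minimize the entropy gain at fixed coherent information. No inequality between two of the three entropies implies it. It yields the classical-quantum-entanglement capacity region of the quantum-limited phase-conjugating channel under a mean photon-number constraint. It also yields the exact trade-off between the bits, qubits, and ebits consumed by a one-way simulation of the amplifier, when shared randomness is free and the total input photon number is capped. The same method gives a sharp lower bound on the gap between the Wehrl and von Neumann entropies of a finite-energy state.

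## I. INTRODUCTION

Shannon's theory of the Gaussian channel rests on extremal properties of Gaussian distributions [1]. For a single message, it is enough that they maximize entropy at fixed power. Codes that share power between two messages require more, and Bergmans proved their optimality with the entropy power inequality [2].

Power sharing reappears in quantum trade-off coding, where one code handles classical bits, qubits, and entanglement together [3,4]. Wilde, Hayden, and Guha developed such codes for lossy, thermal, and amplifying bosonic channels [5], and Qi and Wilde proved them optimal for the quantum-limited amplifier [6]. The converses in this subject bound an output entropy in terms of an input entropy. Such bounds were proved for one mode in Ref. [7] and for multimode entanglement-breaking channels in Ref. [8]. The recent entropy photon-number inequality [9] and the relative-entropy inequality of Gao and Adesso [10] extend them much further.

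The rates in Ref. [5], however, involve three entropies of each signal state: those of the input, the output, and the environment. We ask which values these three can take together. For an amplifier, the environment is the idler beam, which has uses of its own. It is the output of a phase conjugator, and in the single-mode model of the Unruh effect it is the mode in the opposite Rindler wedge.

We answer the question for the quantum-limited amplifier of gain $\kappa>1$. All logarithms are natural. Let $g(x)=(x+1)\ln(x+1)-x\ln x$. A thermal input with mean photon number $M$ has input, signal, and idler entropies
$$g_0(M)=g(M),\qquad g_1(M)=g(\kappa M+\kappa-1),\qquad g_2(M)=g\big((\kappa-1)(M+1)\big).$$
Its entropy gain is $\Delta=g_1-g_0$, and its coherent information is $I_c=g_1-g_2$.

Our main result is that $(s_0,s_1,s_2)$ is a limit of per-mode input, signal, and idler entropies of finite-energy states if and only if, for some $M\ge0$,
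$$s_1-s_2=I_c(M),\qquad s_1\ge g_1(M),\qquad I_c(M)\le s_0\le s_1-\Delta(M).\tag{1}$$
The last inequality is the new one. It sharpens Holevo's entropy-gain bound $s_1-s_0\ge\ln\kappa$ [11].

This solves two coding problems. First, with mean input photon number at most $N_S$, the capacity region of the channel to the idler is the union over $\lambda\in[0,1]$ of
$$
\begin{aligned}
C+2Q&\le g_2(N_S)-\Delta(\lambda N_S),\\
Q+E&\le -I_c(\lambda N_S),\\
C+Q+E&\le g_2(N_S)-g_1(\lambda N_S).
\end{aligned}\tag{2}
$$
Here $C$, $Q$, and $E$ are the net rates at which classical communication, quantum communication, and entanglement are generated.

Second, suppose that Alice and Bob *consume* these resources to simulate $n$ uses of the amplifier on all inputs with at most $nN_S$ photons. With one-way communication and free shared randomness, the sufficient rates are exactly the nonnegative triples that satisfy
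$$
\begin{aligned}
C+2Q&\ge g(N_S)+g(m_B)-g(m_F),\\
Q+E&\ge g(m_B),\\
C+Q+E&\ge g(N_S)+g(m_B)-g(m_R)
\end{aligned}\tag{3}
$$
for some $\lambda\in[1/\kappa,1]$, where
$$m_R=\frac{\lambda N_S}{1+(1-\lambda)N_S},\qquad m_B=\kappa\lambda(m_R+1)-1,\qquad m_F=m_B-m_R.\tag{4}$$
The closest earlier results are the quantum reverse Shannon theorem, whose limited-entanglement version is a regularized formula [12], and the entanglement cost with free classical communication [10,13].

Section II collects the results that we use. Section III proves (1) and the bound on the Wehrl entropy. Sections IV and V prove (2) and (3), and we end with some remaining questions.

## II. REVIEW OF TRADE-OFF REGIONS AND AMPLIFIERS

We write $H$ for entropy, $D$ for relative entropy, and $\hat N$ for the total photon number of $n$ modes. The $n$-mode thermal state with $M$ photons per mode is $\theta_M$. Channels act identically on all $n$ modes.

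### A. Quantum Dynamic Region

**Proposition 1** (Ref. [4]; Ref. [5], Proposition 1 and Sec. III). *Under a mean photon-number constraint $N_S$, the quantum dynamic capacity region of a bosonic channel $\mathcal N$ with complement $\mathcal N^c$ is the closure of the union of the regions*
$$
\begin{aligned}
n(C+2Q)&\le H(\mathcal N(\bar\rho))+\mathbb E_x\big[H(\rho_x)-H(\mathcal N^c(\rho_x))\big],\\
n(Q+E)&\le \mathbb E_x\big[H(\mathcal N(\rho_x))-H(\mathcal N^c(\rho_x))\big],\\
n(C+Q+E)&\le H(\mathcal N(\bar\rho))-\mathbb E_x H(\mathcal N^c(\rho_x)).
\end{aligned}
$$
*The union is over $n$ and over $n$-mode ensembles whose average $\bar\rho$ satisfies $\operatorname{Tr}\bar\rho\hat N\le nN_S$.*

We also use two continuity results [16]. Entropy is continuous on states of bounded mean photon number. Moreover, suppose that two states of $SY$ are $\varepsilon$-close in trace norm, and that in both the $n$ modes $S$ have mean photon number at most $nL$. Then their conditional entropies $H(S|Y)$ differ by at most $n\,c_L(\varepsilon)$. The function $c_L$ is independent of $n$ and $Y$ and tends to zero with $\varepsilon$.

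### B. The Two Outputs of an Amplifier

The signal and idler modes are $\sqrt\kappa\,a+\sqrt{\kappa-1}\,e^\dagger$ and $\sqrt{\kappa-1}\,a^\dagger+\sqrt\kappa\,e$, with $e$ in the vacuum. They define complementary channels $\mathcal A_\kappa$ and $\mathcal C_{\kappa-1}$. In terms of the Husimi function $h_X(\alpha)=\langle\alpha|X|\alpha\rangle$,
$$
h_{\mathcal A_\kappa(X)}(\alpha)=\kappa^{-n}h_X(\alpha/\sqrt\kappa),\qquad
\mathcal C_\tau(X)=\int h_X(\alpha)\,|\sqrt\tau\bar\alpha\rangle\langle\sqrt\tau\bar\alpha|\,\frac{d^{2n}\alpha}{\pi^n}.\tag{5}
$$
In particular, $\mathcal A_\kappa\mathcal A_{\kappa'}=\mathcal A_{\kappa\kappa'}$ and $\mathcal C_\tau\mathcal A_\kappa=\mathcal C_{\tau\kappa}$.

**Proposition 2** (De Palma [8], Corollary 5). *If a finite-energy $n$-mode state has entropy $ng(m)$, then its image under $\mathcal C_\tau$ has entropy at least $ng(\tau(m+1))$.*

Put $\beta(x)=g'(x)=\ln(1+1/x)$. The function $x\beta(x)$ increases strictly to $1$, and $(x+1)\beta(x)$ decreases strictly to $1$. For $M>0$ we therefore have
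$$\ell_0>\ell_1>1>\ell_2,\qquad\text{where }\ \ell_i=(M+1)g_i'(M).\tag{6}$$
Thus $\Delta$ decreases strictly, and $I_c$ increases strictly from $I_c(0)=0$.

## III. THE AMPLIFYING CHANNEL

Let $\mathcal E_\kappa$ be the closure of the set of triples
$$\tfrac1n\big(H(\rho),\,H(\mathcal A_\kappa(\rho)),\,H(\mathcal C_{\kappa-1}(\rho))\big),$$
over all $n$ and all finite-energy $n$-mode states $\rho$. Tensor products show that $\mathcal E_\kappa$ is convex. It therefore contains the average triple of every ensemble with finite average energy.

**Theorem 3.** *For $\kappa>1$, the set $\mathcal E_\kappa$ consists exactly of the triples satisfying (1) for some $M\ge0$. For the average triple of an ensemble with at most $N$ photons per mode on average, $M\le N$.*

We first record the constraints that follow from earlier work.

**Lemma 4.** *Every point of $\mathcal E_\kappa$ has a unique $M\ge0$ with $s_1-s_2=I_c(M)$. It satisfies $s_1\ge g_1(M)$ and $s_0\ge I_c(M)$.*

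**Proof.** We have $\mathcal C_{\kappa-1}=\mathcal C_\tau\mathcal A_\kappa$ with $\tau=1-1/\kappa$. Decompose the input into pure states. Each has equal signal and idler entropies, so data processing for the Holevo information gives $s_1\ge s_2$. The Araki–Lieb inequality gives $s_0\ge s_1-s_2$.

Write $s_1=g(m)$. Proposition 2 gives
$$0\le s_1-s_2\le g(m)-g(\tau(m+1)).$$
The right side increases strictly with $m\ge0$, because $(m+1)\beta(m)>1>x\beta(x)$ for every $x>0$. It equals $I_c(M)$ at $m=\kappa M+\kappa-1$. Hence $M$ exists and $m\ge\kappa M+\kappa-1$. ∎

The last sentence of Theorem 3 follows, since concavity and the energy constraint give $s_1\le g_1(N)$.

### A. Achievable Entropy Triples

**Proof of achievability in Theorem 3.** Fix $M$. The thermal state gives the point $(g_0,g_1,g_2)$.

The point $(I_c,g_1,g_2)$ is also in $\mathcal E_\kappa$. For $M>0$, take entanglement-transmission codes with rate $Q<I_c(M)$, vanishing error, and mean photon number at most $M$ per mode [5,17]. Decompose the encoded maximally entangled state into pure states. Their average triple has $s_0\le Q$ and $s_1\le g_1(M)$. Convexity of coherent information, data processing, and the quantum Fano inequality give $s_1-s_2\ge Q-o(1)$. As $n\to\infty$ and $Q\uparrow I_c(M)$, Lemma 4 forces the triple to converge to $(I_c,g_1,g_2)$.

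Squeezed vacua give triples that tend to infinity in the direction $(0,1,1)$. Hot thermal states do so in the direction $(1,1,1)$. Since $\mathcal E_\kappa$ is closed and convex, we may add nonnegative multiples of these two vectors to any of its points. Adding them to the segment between the two points above gives every solution of (1) with this $M$. ∎

### B. Converse for the Entropy Region

**Theorem 5.** *Let $\kappa>1$, $M>0$, and $\Lambda=(\ell_1-\ell_2)/(\ell_0-\ell_1)$. The per-mode entropies of every finite-energy $n$-mode state satisfy*
$$\Lambda(s_1-s_0)+(s_1-s_2)\ \ge\ \Lambda\Delta(M)+I_c(M).\tag{7}$$

This completes the proof of Theorem 3. If $s_1-s_2=I_c(M)$ with $M>0$, then (7) reads $s_1-s_0\ge\Delta(M)$. If $s_1=s_2$, it gives $s_1-s_0\ge\Delta(M)$ for every $M>0$, and we let $M\downarrow0$.

Bounds on pairs of entropies cannot give this conclusion. For $M>0$, the triple $(g_0(M),g_1(M),g_1(M))$ violates (1). Yet by Sec. III A, each pair of its coordinates occurs in some point of $\mathcal E_\kappa$.

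We prove (7) by integrating entropy production along a flow, in the spirit of Ref. [18]. For a state $\rho$, a trace-class operator $\delta$, and $0<p<1$, define
$$F_p(\rho,\delta)=\sup_X\Big\{2\operatorname{Re}\operatorname{Tr}X^\dagger\delta-\operatorname{Tr}\rho XX^\dagger-(p^{-1}-1)\operatorname{Tr}\rho X^\dagger X\Big\},\tag{8}$$
where $X$ ranges over bounded operators. These forms are familiar from the theory of monotone metrics [19]. If $\rho$ has eigenvalues $\mu_i>0$, maximizing over each matrix entry in its eigenbasis gives
$$F_p(\rho,\delta)=\sum_{i,j}\frac{|\delta_{ij}|^2}{\mu_i+(p^{-1}-1)\mu_j}.\tag{9}$$
For a classical system, the same definition gives $p\int|\delta|^2/\rho$.

**Lemma 6.** *The form $F_p$ does not increase when a channel acts on both arguments. For a bipartite system $ST$ and $p+p'<1$,*
$$F_p(\rho_S,\delta_S)+F_{p'}(\rho_T,\delta_T)\le F_{p+p'}(\rho_{ST},\delta_{ST}).$$

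**Proof.** The first claim follows from the Schwarz inequality for the adjoint channel. For the second, write the two subtracted terms in (8) as $\operatorname{Tr}\rho\big([X,X^\dagger]+X^\dagger X/p\big)$. Take $X$ on $S$, $Y$ on $T$, and $Z=X+Y$. Then
$$[Z,Z^\dagger]=[X,X^\dagger]+[Y,Y^\dagger],\qquad \frac{Z^\dagger Z}{p+p'}\le\frac{X^\dagger X}{p}+\frac{Y^\dagger Y}{p'}.$$
Use $Z$ as a trial operator and optimize over $X$ and $Y$. ∎

Fix $M>0$ and put $V=M+1$. Call $\rho$ *regular* if $\rho=(1-\epsilon)\rho'+\epsilon\theta_M$, where $0<\epsilon<1$ and $\rho'$ is supported on finitely many Fock states. Every finite-energy state is a limit of regular states of bounded energy, so it suffices to prove (7) for regular states. Set
$$\delta_k=V[\rho,a_k^\dagger]+a_k^\dagger\rho,\qquad k=1,\dots,n.$$
These operators vanish at $\rho=\theta_M$. Defects of this kind are also central in Ref. [9]. For $q\ge V$ and $r>0$, define
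$$
\begin{aligned}
d(q)&=D(\mathcal A_{q/V}\rho\,\|\,\theta_{q-1}),&
f(q,p)&=\sum_kF_p(\mathcal A_{q/V}\rho,\mathcal A_{q/V}\delta_k),\\
\tilde d(r)&=D(\mathcal C_{r/V}\rho\,\|\,\theta_r),&
\tilde f(r,p)&=\sum_kF_p(\mathcal C_{r/V}\rho,\mathcal C_{r/V}\delta_k).
\end{aligned}
$$

**Lemma 7.** *For regular $\rho$, the functions $d$ and $\tilde d$ are locally Lipschitz. Almost everywhere,*
$$-Vd'(q)=\int_0^1\frac{f(q,p)}{(q-p)^2}\,dp,\qquad V\tilde d'(r)=\int_0^1\frac{\tilde f(r,p)}{(r+p)^2}\,dp.$$

**Proof.** We treat both flows together. For the first, set $t=\ln q$, $L_k=a_k^\dagger$, and $\omega=1-1/q$. For the second, set $t=-\ln r$, $L_k=a_k$, and $\omega=1+1/r$. The output $\rho_t$ and its thermal reference $\sigma_t$ both evolve under
$$\dot\rho_t=\sum_k\Big(L_k\rho_tL_k^\dagger-\tfrac12\{L_k^\dagger L_k,\rho_t\}\Big).$$

The Fock matrix elements of $\rho_t$ are smooth in $t$. They and their derivatives decay exponentially in photon number, locally uniformly in $t$. Also, $\rho_t\ge\epsilon\sigma_t$ implies $0\le-\ln\rho_t\le c(\hat N+1)$ as forms, with $c$ locally bounded. Positivity of relative entropy gives
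$$-\operatorname{Tr}(\rho_{t'}-\rho_t)\ln\rho_{t'}\le H(\rho_{t'})-H(\rho_t)\le-\operatorname{Tr}(\rho_{t'}-\rho_t)\ln\rho_t.$$
Hence $H(\rho_t)$ is locally Lipschitz, with derivative $-\operatorname{Tr}\dot\rho_t\ln\rho_t$ wherever it is differentiable. In an eigenbasis of $\rho_t$, with $x_{ij}=\mu_i/\mu_j$, this derivative is
$$-\sum_{k,i,j}|(L_k)_{ij}|^2\mu_j\ln x_{ij}.$$
The bounds above make this sum absolutely convergent.

The cross entropy depends only on the mean photon number, and direct differentiation gives
$$\frac{d}{dt}\big(-\operatorname{Tr}\rho_t\ln\sigma_t\big)=\sum_k\Big[(1-\ln\omega)\langle L_k^\dagger L_k\rangle-\omega^{-1}\langle L_kL_k^\dagger\rangle\Big].$$
Subtracting, we obtain
$$-\frac d{dt}D(\rho_t\|\sigma_t)=\sum_{k,i,j}|(L_k)_{ij}|^2\mu_j\Big(\frac{x_{ij}}\omega-1-\ln\frac{x_{ij}}\omega\Big).$$
Now insert the identity
$$\frac x\omega-1-\ln\frac x\omega=\int_0^\infty\frac{(x-\omega)^2\,ds}{(s+x)(s+\omega)^2}$$
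and put $s=p^{-1}-1$. By (9),
$$-\frac d{dt}D(\rho_t\|\sigma_t)=\sum_k\int_0^1\frac{F_p(\rho_t,\ \rho_tL_k-\omega L_k\rho_t)}{(1-p+p\omega)^2}\,dp.\tag{10}$$

It remains to identify the second argument. We have $h_{a^\dagger X}=\bar\alpha h_X$ and $h_{[X,a^\dagger]}=\partial_\alpha h_X$. Together with (5) and one integration by parts, these give
$$
\begin{aligned}
\mathcal A_\kappa(a^\dagger\rho)&=\kappa^{-1/2}a^\dagger\mathcal A_\kappa(\rho),&
\mathcal A_\kappa([\rho,a^\dagger])&=\kappa^{1/2}[\mathcal A_\kappa(\rho),a^\dagger],\\
\mathcal C_\tau(a^\dagger\rho)&=\tau^{-1/2}a\,\mathcal C_\tau(\rho),&
\mathcal C_\tau([\rho,a^\dagger])&=-\tau^{1/2}[\mathcal C_\tau(\rho),a].
\end{aligned}
$$
Thus $\rho_tL_k-\omega L_k\rho_t$ equals $\mathcal A_{q/V}(\delta_k)/\sqrt{qV}$ for the first flow and $-\mathcal C_{r/V}(\delta_k)/\sqrt{rV}$ for the second. Since $F_p$ is quadratic in its second argument, (10) gives the lemma. ∎

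Heterodyne detection lies between the two flows. By (5), its outcome can be obtained from every amplified state, and every conjugated state can be prepared from that outcome. Lemma 6 gives
$$\tilde f(r,p)\le pJ\le f(q,p),\qquad J=\sum_k\int\frac{|h_{\delta_k}|^2}{h_\rho}\frac{d^{2n}\alpha}{\pi^n},\tag{11}$$
and $J$ is finite by Lemma 7. Define the nonnegative functions
$$\phi=f-pJ,\qquad \chi=pJ-\tilde f.$$
By Lemma 6, $\phi$ is nonincreasing in $q$.

Amplifying $\mathcal A_{q/V}\rho$ with gain $(q+r)/q$ produces the signal $\mathcal A_{(q+r)/V}\rho$ and the idler $\mathcal C_{r/V}\rho$ simultaneously. The same holds for each $\delta_k$. The bipartite part of Lemma 6 therefore gives
$$\phi(q+r,p)\le\phi(q,p+p')+\chi(r,p').\tag{12}$$

The next lemma integrates (12) with suitable weights. Put $q_0=V$, $q_1=\kappa V$, and $r_1=q_1-q_0$, and define
$$P_0=\int_{q_0}^{q_1}\!\!\int_0^1\frac{\phi\,dp\,dq}{(q-p)^2},\qquad
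P_1=\int_{q_1}^{\infty}\!\!\int_0^1\frac{\phi\,dp\,dq}{(q-p)^2},\qquad
P_2=\int_{r_1}^{\infty}\!\!\int_0^1\frac{\chi\,dp\,dr}{(r+p)^2}.$$

**Lemma 8.** $P_1\le\Lambda P_0+P_2$.

**Proof.** Let $\Phi_0(p)$ and $\Phi_1(p)$ be the averages of $\phi(\cdot,p)$ over $[q_0,q_1]$ and $[q_1,\infty)$, with weight proportional to $(q-p)^{-2}$. Let $\Xi(p)$ be the average of $\chi(\cdot,p)$ over $[r_1,\infty)$, with weight proportional to $(r+p)^{-2}$.

Since $\phi$ is nonincreasing, $\Phi_0$ dominates both $\Phi_1$ and the average over $[q_0,\infty)$. Changing variables gives
$$
\begin{aligned}
\Phi_0(s)&\ge\int_0^1\phi\Big(s+\frac{q_0-s}{u},\,s\Big)du,\\
\Xi(p')&=\int_0^1\chi\Big(\frac{r_1+p'}{u}-p',\,p'\Big)du,\\
\Phi_1(p)&=\int_0^1\phi\Big(p+\frac{q_1-p}{u},\,p\Big)du.
\end{aligned}
$$
When $s=p+p'$, the first arguments in the first two lines add up to the first argument in the third. Using (12), we obtain
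$$\Phi_1(p)\le\Phi_0(p),\qquad \Phi_1(p)\le\Phi_0(s)+\Xi(s-p)\quad(p<s<1).\tag{13}$$

Define
$$w_i(p)=\ln\frac{q_i}{q_i-p},\qquad \Lambda_0=\frac{w_1(1)}{w_0(1)-w_1(1)},\qquad U=\Lambda_0\Big(\frac{w_0}{w_1}-1\Big).$$
Both $w_i$ vanish at zero and $w_0'/w_1'=(q_1-p)/(q_0-p)$ increases, so $w_0/w_1$ increases. Hence $U$ is positive and increasing, with $U(1)=1$. We can therefore average the bounds (13):
$$\Phi_1(p)\le U(p)\Phi_0(p)+\int_p^1U'(s)\big[\Phi_0(s)+\Xi(s-p)\big]ds.$$

Multiply by $w_1'(p)$ and integrate over $p$. The left side becomes $P_1$. The coefficient of $\Phi_0$ is $(Uw_1)'=\Lambda_0(w_0'-w_1')$, so those terms give $\Lambda_0P_0$. Since $q_1-s\ge r_1$ and $\int_0^1U'\le1$, the remaining term is
$$\int_0^1U'(s)\int_0^s\frac{\Xi(p')\,dp'}{q_1-s+p'}\,ds\le\int_0^1\frac{\Xi(p')\,dp'}{r_1+p'}=P_2.$$

Finally, we show that $\Lambda_0\le\Lambda$. With the increasing function $y(x)=x\beta(x)$,
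$$\ell_0=w_0(1)+y(M),\qquad \ell_1=w_1(1)+y(M+r_1),\qquad \ell_2=y(r_1).$$
Thus $\ell_1-\ell_2\ge w_1(1)$ and $0<\ell_0-\ell_1\le w_0(1)-w_1(1)$. ∎

**Proof of Theorem 5.** Write $D_0=d(q_0)$, $D_1=d(q_1)$, $D_2=\tilde d(r_1)$, and $\bar N=\operatorname{Tr}\rho\hat N$. Because the reference states are thermal,
$$D_i=ng_i(M)+\ell_i(\bar N-nM)/V-ns_i.\tag{14}$$
We also have
$$\int_0^1\frac{p\,dp}{q_i-p}=\ell_i-1\quad(i=0,1),\qquad \int_0^1\frac{p\,dp}{r_1+p}=1-\ell_2.$$
Integrating Lemma 7 from $q_0$ to $q_1$ gives
$$V(D_0-D_1)=J(\ell_0-\ell_1)+P_0.\tag{15}$$

Next consider $d(q)-\tilde d(q-V)$, which compares the signal and idler at gain $q/V$. With $v=(\bar N+n)/V$ and $r=q-V$, the two cross entropies are
$$n\ln q+(qv-n)\beta(q-1)\qquad\text{and}\qquad n\ln(r+1)+vr\beta(r).$$
Their difference tends to zero as $q\to\infty$. The signal entropy is at least the idler entropy by Lemma 4. Hence $\limsup_{q\to\infty}[d(q)-\tilde d(q-V)]\le0$.

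Integrating both formulas of Lemma 7 to infinity, and then using Lemma 8 and (15), now gives
$$V(D_1-D_2)\le J(\ell_1-\ell_2)+P_1-P_2\le\Lambda V(D_0-D_1).$$
Substitute (14). The terms containing $\bar N$ cancel by the definition of $\Lambda$, leaving (7). ∎

### C. The Limit of High Gain

The Wehrl entropy and the Husimi Fisher information per mode are
$$H_W(\rho)=-\int h_\rho\ln h_\rho\,\frac{d^{2n}\alpha}{\pi^n},\qquad j=\frac1n\sum_k\int_{h_\rho>0}\frac{|\partial_{\alpha_k}h_\rho|^2}{h_\rho}\frac{d^{2n}\alpha}{\pi^n}.$$
Wehrl showed that $H_W\ge H$ [20]. Equation (15) quantifies the gap.

**Theorem 9.** *Every finite-energy $n$-mode state has $0<j\le1$ and*
$$H_W(\rho)-H(\rho)\ge n\Big[1+\frac{1-j}{j}\ln(1-j)\Big],$$
*where the bracket is $1$ at $j=1$. Every $\theta_M$ attains equality.*

**Proof.** For regular $\rho$, we have $h_{\delta_k}=V\partial_{\alpha_k}h_\rho+\bar\alpha_kh_\rho$. Integration by parts gives $J=nV^2j-2nV+\bar N+n$. Equations (14) and (15), with $P_0\ge0$, then yield
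$$s_1-s_0\ge\Delta(M)+(\ell_0-\ell_1)(Vj-1).\tag{16}$$
Trace-norm convergence implies pointwise convergence of $h_\rho$ and its derivatives. Fatou's lemma therefore extends (16) to all finite-energy states.

Clearly $j>0$. If $j>1$, the right side of (16) diverges as $M\downarrow0$, which is impossible. Choose $M=1/j-1$, taking a limit if $j=1$, to get $s_1-s_0\ge\Delta(M)$.

Wehrl's inequality for the amplified state gives $ns_1\le H_W(\rho)+n\ln\kappa$. As $\kappa\to\infty$, the quantity $\Delta(M)-\ln\kappa$ tends to $1-M\beta(M)$, which is the bracket. For $\theta_M$ we have $j=1/(M+1)$ and $H_W=n[1+\ln(M+1)]$, which gives equality. ∎

Pure states have $j=1$ by Carlen's identity [21], so this contains Lieb's bound $H_W\ge n$ [14]. Combined with the classical isoperimetric inequality $j\ge e^{1-H_W/n}$, it also recovers De Palma's bound on $H_W$ at fixed $H$ [15].

## IV. THE PHASE-CONJUGATING CHANNEL

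### A. Quantum Dynamic Region

**Theorem 10.** *For $\kappa>1$ and mean photon-number constraint $N_S$, the quantum dynamic capacity region of $\mathcal C_{\kappa-1}$ is the union of the regions (2) over $\lambda\in[0,1]$.*

**Proof.** For achievability, use the ensemble of Ref. [5]: a thermal state with $\lambda N_S$ photons, displaced by a complex Gaussian of variance $(1-\lambda)N_S$. Displacements change none of the three entropies, and the average output has entropy $g_2(N_S)$. Proposition 1 gives (2).

For the converse, let $(s_0,s_1,s_2)$ be the average triple of any admissible ensemble. The average output has entropy at most $ng_2(N_S)$. The three bounds of Proposition 1, divided by $n$, are therefore at most
$$g_2(N_S)-(s_1-s_0),\qquad -(s_1-s_2),\qquad g_2(N_S)-s_1.$$
Theorem 3 supplies a single $M=\lambda N_S$ for which these are bounded by the right sides of (2). ∎

### B. A Special Case and a Rule of Thumb

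Set $C=0$. Up to half the classical capacity, teleportation is optimal and costs one ebit per qubit. Beyond that rate, the optimal curve is
$$Q=\tfrac12\big[g_2(N_S)-\Delta(M)\big],\qquad -E=Q+I_c(M),\qquad 0\le M\le N_S.$$
Thus Theorem 5 gives the extra entanglement needed for each higher qubit rate.

From $g(x)=1+\int_0^1\ln(x+1-p)\,dp$ we obtain
$$\Delta(M)-\ln\kappa=\int_0^1\ln\frac{M+1-p/\kappa}{M+1-p}\,dp\le\frac{\kappa-1}{2\kappa M}.$$
The choice $\lambda=\min\{1,(\kappa-1)/(2\kappa\varepsilon N_S)\}$ therefore comes within $\varepsilon$ nats of the entanglement-assisted classical capacity.

## V. SIMULATING THE AMPLIFYING CHANNEL

In a simulation, Alice and Bob share a random seed with finitely many values and a maximally entangled state of rank at most $e^{nE}$. Alice acts on the $n$ input modes and her share. She sends one of at most $e^{nC}$ messages and a quantum system of dimension at most $e^{nQ}$. Bob then produces $n$ output modes.

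The error is the largest trace distance from the output of $\mathcal A_\kappa$, over inputs supported on $\hat N\le nN_S$ and arbitrarily entangled with a reference. A nonnegative triple is achievable if the error can tend to zero at rates exceeding it by an arbitrarily small amount.

**Theorem 11.** *For $\kappa>1$ and $N_S>0$, the achievable triples in this model are exactly those satisfying (3) for some $\lambda\in[1/\kappa,1]$.*

We use the correspondence between bipartite states and channels from Ref. [22]. Let $\psi_N$ consist of $n$ two-mode squeezed vacua that purify $\theta_N$ with a reference $R$. After amplification, the state of each reference, signal, and idler triple is proportional to
$$\exp\big[a_B^\dagger(x\,a_R^\dagger+y\,a_{\bar B}^\dagger)\big]|0\rangle,\qquad x^2=\frac{N}{\kappa(N+1)},\quad y^2=\frac{\kappa-1}{\kappa}.$$
The reference $R$ and the idler $\bar B$ enter in the same way. Exchanging their roles shows that the target state on $RB$ is
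$$\Omega=\mathcal U(\theta_{N_F}),\qquad N_F=(\kappa-1)(N+1).\tag{17}$$
Here $\mathcal U$ is the isometric amplifier with gain $\kappa(N+1)/(N_F+1)$, signal $B$, and idler $R$.

Use (4) with $N$ in place of $N_S$. Then $m_F+1=(N_F+1)m_R/N$, so $\mathcal U(\theta_{m_F})$ has marginals $\theta_{m_R}$ and $\theta_{m_B}$. As $\lambda$ runs from $1/\kappa$ to $1$, $m_F$ runs from $0$ to $N_F$.

### A. Achievable Cost Region

**Proof of achievability.** We first simulate the channel on $\psi_N$, with exponentially small error, at rates arbitrarily close to
$$C_0=g(N)-g(m_R),\qquad Q_0=\tfrac12[g(m_B)+g(m_R)-g(m_F)],\qquad E_0=g(m_B)-Q_0.$$
These rates saturate all three inequalities in (3). The protocol combines measurement compression [23] with state splitting [24]. Fix $\gamma>0$. A thermal state has exponentially small weight outside its $\gamma$-typical subspace.

*Step 1: the classical message.* Let $\varphi_{RBA'}$ purify $\mathcal U(\theta_{m_F})$. The state $\theta_{N_F}$ is a Gaussian mixture of displaced copies of $\theta_{m_F}$. Hence $\Omega=\mathbb E_\alpha\varphi^\alpha_{RB}$, where $\varphi^\alpha$ differs from $\varphi$ by displacements of $R$ and $B$.

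Draw $K=\lceil e^{n(C_0+3\gamma)}\rceil$ independent values $\alpha_i$. Let $\xi_\alpha$ be the typical part of $\varphi_R^\alpha$, compressed to the typical subspace of $\theta_N$. By the gentle measurement lemma, $\mathbb E\|\xi_\alpha-\varphi^\alpha_R\|_1$ is exponentially small. The subspace has dimension at most $e^{n(g(N)+\gamma)}$, and $\operatorname{Tr}\xi_\alpha^2\le e^{-n(g(m_R)-\gamma)}$. Cauchy–Schwarz gives
$$\mathbb E\Big\|\frac1K\sum_i\xi_{\alpha_i}-\mathbb E\xi_\alpha\Big\|_1\le e^{-n\gamma/2}.$$

By Uhlmann's theorem, Alice can therefore turn $\psi_N$ into $K^{-1/2}\sum_i|i\rangle|\varphi^{\alpha_i}\rangle$, with exponentially small average error. She measures and sends $i$. Averaged over codebooks, the ideal state on $RB$ is $\Omega$. By the law of large numbers, a finite list of codebooks reproduces both this average and the average error to any accuracy. The seed selects one codebook from the list.

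*Step 2: the quantum message.* Alice undoes the displacement of $B$, which Bob will restore. The displacement of $R$ commutes with all their operations, so it suffices to transfer the part $B$ of $\varphi$.

Project $R$, $B$, and $A'$ onto their typical subspaces, and call the normalized state $\varphi'$. Embed the typical part of $B$ in $B_1B_2$, with $|B_1|=\lceil e^{n(Q_0+3\gamma)}\rceil$ and $|B_2|=\lfloor e^{nE_0}\rfloor$. The decoupling inequality [24] provides a unitary after which $B_2$ is maximally mixed and independent of $R$, up to error
$$\big(|R|\,|B_2|\operatorname{Tr}[(\varphi'_{RB})^2]/|B_1|\big)^{1/2}=O(e^{-n\gamma/2}).$$
Let $B_2$ be Bob's half of the shared entanglement. Alice prepares $B_1A'$ by Uhlmann's theorem and sends $B_1$. Bob inverts the unitary.

*Step 3: other rates.* Any nonnegative solution of (3) can be converted into $(C_0,Q_0,E_0)$:

- If $C\ge C_0$ and $Q\ge Q_0$, use the surplus qubits to distribute entanglement.
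- If $C\ge C_0$ and $Q<Q_0$, teleport at rate $Q_0-Q$. The first two inequalities leave enough bits and ebits.
- If $C<C_0$, put $t=(C_0-C)/2$. Distribute entanglement at rate $Q-Q_0-t\ge0$, and use qubits at rate $t$ for superdense coding. The third inequality leaves enough ebits.

*Step 4: inputs in a narrow band of photon numbers.* At fixed $\lambda$, the right sides of (3) are nondecreasing in $N$. Indeed, $m_R\le N$ and $0<dm_R/dN\le m_R/N$, so $g(N)-g(m_R)$ is nondecreasing. Both $g(m_B)$ and $g(m_B)-g(m_F)$ increase with $m_R$, as in (6). For each $N\in(0,N_S]$, the given rates thus support a protocol with error at most $e^{-nc(N)}$ on $\psi_N$, where $c(N)>0$.

We now use postselection [25]. Let $\pi_k$ be the maximally mixed $k$-photon state. By Stirling's formula, its weight in $\theta_N$ is at least $e^{-nc(N)/2}$ for all $k/n$ in an open interval around $N$ and all large $n$.

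For an input supported on those photon numbers, Alice first applies a shared random passive unitary, which Bob finally undoes. The amplifier commutes with these unitaries. By Carathéodory's theorem, finitely many of them reproduce the Haar average on the input space. The averaged input is a mixture of the $\pi_k$, so it is at most $e^{nc(N)/2}\theta_N$.

Every extension of this averaged input equals $e^{nc(N)/2}$ times the image of $\psi_N$ under a trace-nonincreasing operation on $R$. This includes the extension that contains the seed and the original reference. The error is therefore at most $e^{-nc(N)/2}$. For $k/n$ near zero, Alice instead sends the input at an arbitrarily small rate and Bob amplifies it.

*Step 5: all inputs.* Finitely many of these intervals cover $[0,N_S]$. Choose $w>0$ so that every subinterval of length $w$ lies in one of them. Alice measures which bin of width $wn$, with a uniformly random offset, contains the photon number $k$. She then names a suitable protocol using $O(1)$ bits.

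This measurement barely changes the amplifier output. In the dilation, $k=\hat N_B-\hat N_{\bar B}$ commutes with $\hat k=\hat N_{\bar B}/(\kappa-1)-n$. Given $k$, the idler count is negative binomial, and $\hat k$ has mean $k$ and variance $\kappa(k+n)/(\kappa-1)$. So $k$ and $\hat k$ lie in the same bin with probability $1-O(n^{-1/2})$, uniformly over the allowed inputs.

Coherently recording the bin of $k$ or the bin of $\hat k$ gives two purified states whose average overlap is this probability. Recording the bin of $\hat k$ acts only on the idler and leaves the reference and signal unchanged. The added error therefore tends to zero. ∎

### B. Converse for the Cost Region

**Proof of the converse.** Apply a simulation to $\psi_N$ with $N<N_S$. This input obeys the photon cap with probability tending to one, so the output approaches $\Omega$. We may assume that Bob replaces outputs with more than $n\kappa(N+1)$ photons by the vacuum, since this adds only a vanishing error.

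Let $Z$ be the seed and the classical message. Let $T$ be Bob's quantum systems before decoding, and let $A'$ be everything Alice retains in a dilation. Given $Z$, the state on $RTA'$ is pure. Since $R$ is independent of the seed and Bob's initial share,
$$n(C+2Q)\ge I(R;TZ),\qquad n(Q+E)\ge H(T|Z),\qquad nC\ge I(R;Z).$$
Using purity, we obtain
$$
\begin{aligned}
n(C+2Q)&\ge H(R)+H(R|A'Z),\\
n(Q+E)&\ge H(RA'|Z),\\
n(C+Q+E)&\ge H(R)+H(A'|RZ).
\end{aligned}
$$

Dilate Bob's decoder and measure its discarded system in an orthonormal basis. Let $X$ consist of $Z$ and this outcome. Replacing $Z$ by $X$ cannot increase the three conditional entropies. Given $X$, the state on $RBA'$ is pure, so
$$
\begin{aligned}
n(C+2Q)&\ge ng(N)-H(R|BX),\\
n(Q+E)&\ge H(B|X),\\
n(C+Q+E)&\ge ng(N)+H(B|X)-H(R|X).
\end{aligned}\tag{18}
$$

Uhlmann's theorem, followed by dephasing of $X$, gives an asymptotically indistinguishable classical-quantum state on $XRB$ whose $RB$ marginal is exactly $\Omega$. Both $R$ and $B$ have $O(n)$ photons on average. By the continuity bound of Sec. II A, the replacement changes (18) by $o(n)$.

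By (17), the new ensemble is the image under $\mathcal U$ of an ensemble averaging to $\theta_{N_F}$. Its average entropy triple is
$$\tfrac1n\big(H(RB|X),\,H(B|X),\,H(R|X)\big).$$
Apply Theorem 3 to the amplifier $\mathcal U$. It gives $M\le N_F$, and we choose $\lambda$ so that $m_F=M$. Equations (1) and (18) then give (3), with $N$ in place of $N_S$, up to $o(1)$. Let $n\to\infty$ and then $N\uparrow N_S$, passing to convergent subsequences of $\lambda$. ∎

### C. Special Cases

At $\lambda=1$, the first bound in (3) is the entanglement-assisted classical capacity, as the reverse Shannon theorem suggests [12].

At $\lambda=1/\kappa$ and $Q=0$, the entanglement rate is smallest. As $N_S\to\infty$, it tends to $g(\kappa-1)/(\kappa-1)$, the entanglement cost found by Wilde [13]. Theorem 11 also gives the price of using so little entanglement. In the same limit, the least classical rate exceeds the entanglement-assisted capacity by exactly $(\ln\kappa)/(\kappa-1)$.

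## VI. CONCLUSION

We have determined the entropy region of the quantum-limited amplifier. It fixes both the trade-off capacity region of the idler and the cost of simulating the signal with free shared randomness. The main step combines the superadditivity in Lemma 6 with the fact that heterodyne detection separates amplification from phase conjugation.

Our proof uses the vacuum in the auxiliary port and does not cover amplifiers with thermal noise. We have also not determined how much shared randomness the amplifier simulation needs. Finally, the application to the Unruh effect concerns a single gain, and an extension to frequency-dependent gains would be of interest.
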